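# Nonparametric Berkson regression under bounded design: extrapolation without supersmooth errors

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G20

**Keywords:** Berkson error; Deconvolution; Identifiability; Minimax rates; Unique continuation

**Abstract.** Under normal Berkson error, a design on a bounded interval is known to identify the regression function on the whole real line. We determine which error laws share this property within the symmetric Thorin class, which contains the normal, logistic, Student, symmetric stable, symmetric gamma and Laplace laws. The Berkson error law is known, the regression function is bounded, and the regression errors are i.i.d. and centred with unknown law. Identification fails if and only if the Berkson error is a finite or absolutely convergent sum of independent Laplace variables. In particular, it holds for the ordinary smooth members of the class whose order is not an even integer, although their conditional mean and variance do not identify the function. For these errors we estimate $\beta$-smooth functions whose oscillation on the design interval is bounded away from zero. On compact intervals reaching beyond the design, the squared risk is $O((\log n/\log\log n)^{-2\beta})$ for regression errors with finite variance. If, in addition, their characteristic function has an exponential lower bound, the minimax rate is $(\log n)^{-2\beta}$.

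## 1. Introduction

In many experiments a nominal value of the covariate is recorded, while the response depends on an unobserved perturbation of that value. In this model, due to Berkson [1], the data $(X_j,Y_j)$, $j=1,\dots,n$, satisfy

$$Y_j=g(X_j+\delta_j)+\varepsilon_j, \tag{1}$$

where all the $X_j,\delta_j,\varepsilon_j$ are independent. We suppose that the $\delta_j$ have a known density $f_\delta$ and that the $\varepsilon_j$ have a common unknown law $Q$ with mean zero. The design variables lie in a compact interval $J$. The aim is to recover $g$ both inside and outside $J$.

The nonparametric procedures of Delaigle et al. [2] and Proksch et al. [3] deconvolve the conditional mean of the response. They use a design which, at least asymptotically, covers the support of that mean. Meister [4] found that a bounded design suffices if $f_\delta$ is normal, because the conditional mean is then analytic. For $\beta$-smooth functions he obtained the upper bound $(\log n/\log\log n)^{-\beta}$ and the lower bound $(\log n)^{-\beta}$ on the mean integrated squared error. He attributed the effect to supersmoothness, in the sense of Fan [5], and noted that his method does not extend to ordinary smooth errors. This leaves open which error laws permit extrapolation, and at what rate.

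Information beyond the conditional mean has been used under other assumptions. Wang [6] estimates parametric Berkson models from two conditional moments. Schennach [7] identifies a nonparametric model with the help of an instrument. Shen and Meinshausen [8] show that the conditional law permits extrapolation when $g$ is strictly monotone and there is no regression error. We impose no shape restriction and use no additional data.

We solve the identification problem for bounded $g$ and all errors in the symmetric Thorin class. There are three cases: the conditional mean identifies $g$; the mean and variance do not, but the conditional law does; or $g$ is not identified. The last case consists exactly of the sums of independent Laplace variables with summable scales. It follows that supersmoothness is neither necessary nor sufficient. For example, the error with characteristic function $(1+t^2)^{-s}$ identifies $g$ on $\mathbb R$ from an arbitrarily short design interval if and only if $s$ is not an integer.

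For the ordinary smooth errors in this class whose order is not an even integer, we also obtain rates, provided that $g$ is not flat on $J$. Our upper and lower bounds are the squares of those in [4], for a different function class. They match under an exponential lower bound on the characteristic function of $Q$. For other laws $Q$, including the normal law, an iterated logarithm remains between them.

One ingredient is antilocality: for certain nonlocal operators, a nonzero function and its image cannot both vanish on an interval. This idea goes back to Riesz [9] and Segal and Goodman [10]. See Berger and Schilling [11] for Lévy operators, and García-Ferrero and Rüland [12] for logarithmic stability estimates based on branch cuts and moments. Such results do not apply directly to (1), since $g$ is unknown on $J$ as well. The main new step uses the nonlinear dependence of the conditional law on $g$ to recover $g$ on $J$ first.

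Section 2 contains the identification theorem and the estimator, and Section 3 the rates. Section 4 treats specific error laws. All proofs are in Section 5.

## 2. Methodology

We write $f^{ft}(t)=\int e^{itx}f(x)\,dx$ and $\|f\|_I=\sup_I|f|$. All intervals have positive length, and $C,c$ are generic positive constants.

**Condition T:** We have $f_\delta^{ft}=1/\psi$, where

$$\psi(t)=\exp\Big(\frac{\sigma^2t^2}{2}+\int\log(1+t^2/\lambda^2)\,U(d\lambda)\Big). \tag{2}$$

Here $\sigma\ge0$, and $U$ is a measure on $(0,\infty)$ with $\int\log(1+\lambda^{-2})\,U(d\lambda)<\infty$. They are not both zero.

These are the symmetric laws of the Thorin class, also called symmetric extended generalized gamma convolutions; see Bondesson [13]. They are scale mixtures of centred normal laws, as $1/\psi(\sqrt{\cdot})$ is completely monotone. Put $U(\lambda)=U((0,\lambda])$ and $s=U((0,\infty))$. If $\sigma=0$ and $s<\infty$, then $f_\delta^{ft}(t)=|t|^{-2s+o(1)}$. Otherwise $f_\delta^{ft}$ decays faster than any power.

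Since $\int_0^\infty\log(1+t^2/\lambda^2)(1+t^2)^{-1}dt=\pi\log(1+1/\lambda)$, the integral $\int(1+t^2)^{-1}\log\psi(t)\,dt$ is finite exactly when

$$\sigma=0\quad\text{and}\quad\int_1^\infty\lambda^{-1}U(d\lambda)<\infty. \tag{3}$$

Let $Tu=u*f_\delta$, so that $Tg$ is the conditional mean of the response. We call $g$ *identified* if the following holds. Whenever $g,h$ are bounded and measurable, $Q,Q'$ are centred, and $(g,Q)$ and $(h,Q')$ give the same conditional law of $Y_1$ at every design point $x\in J$, we have $g=h$ almost everywhere on $\mathbb R$.

**Theorem 1.** *Assume Condition T, and let $J$ be any compact interval. Then $g$ is identified if and only if $\delta_1$ is not distributed as a finite or infinite sum*

$$\sum_k\xi_k/\lambda_k,\qquad \lambda_k>0,\quad\sum_k1/\lambda_k<\infty, \tag{4}$$

*with independent standard Laplace variables $\xi_k$. More precisely:*

*(a) If (3) fails, the conditional mean on $J$ determines $g$.*

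*(b) If (3) holds and $U(\lambda)\notin\mathbb Z$ for some $\lambda$, then $g$ is identified. However, there is a smooth bounded $g$, constant on no subinterval of $J$, such that $g$ and $-g$ give the same conditional mean and variance on $J$.*

*(c) If (3) holds and $U(\lambda)\in\mathbb Z$ for all $\lambda$, which is the case (4), then $g$ is not identified, even if $Q$ is known. If the sum is finite, identification already fails among smooth compactly supported functions.*

To explain part (b), we describe the functions which the conditional mean cannot detect. Under (3), set

$$\rho(\lambda)=\exp\int\log|1-\lambda^2/\mu^2|\,U(d\mu),\qquad \nu(\lambda)=\pi^{-1}\rho(\lambda)\sin(\pi U(\lambda)).$$

For an interval $I=[a_0,b_0]$ and a function $p$ with $|p|\le1$, define

$$\begin{aligned}A(z)&=-\int_0^\infty\nu(\lambda)\int_{b_0}^\infty e^{-\lambda(y-z)}p(y)\,dy\,d\lambda,\\ B(z)&=-\int_0^\infty\nu(\lambda)\int_{-\infty}^{a_0}e^{-\lambda(z-y)}p(y)\,dy\,d\lambda.\end{aligned} \tag{5}$$

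**Lemma 1.** *Assume Condition T and (3), and let $r>0$. The functions $A$ and $B$ are holomorphic and bounded, uniformly in $p$, on $\operatorname{Re}z\le b_0-r$ and $\operatorname{Re}z\ge a_0+r$, respectively. Now let $p=Tu$, where $u$ is complex-valued and $|u|\le1$.*

*(a) If $p=0$ on $I$, then $u=A+B$ almost everywhere on $I$.*

*(b) Suppose that $U(\lambda)\notin\mathbb Z$ for some $\lambda$. If $p=0$ on $I$ and $u$ is constant on a subinterval of $I$, then $u=0$ almost everywhere on $\mathbb R$.*

*(c) If $s<\infty$ and $u$ has Lipschitz constant $\ell$, then $|u-A-B|\le C(1+\ell)\|p\|_I^{1/(4s+4)}$ on $[a_0+r,b_0-r]$, with $C$ independent of $u$.*

Let $x_0$ be the midpoint of $J$ and $\Phi_g(\theta,x)=T(e^{i\theta g})(x)$. The conditional characteristic function of the response is $Q^{ft}(\theta)\Phi_g(\theta,x)$, so comparing two design points eliminates $Q$. For a competitor $h$, put

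$$w_\theta=\Phi_h(\theta,x_0)\,e^{i\theta g}-\Phi_g(\theta,x_0)\,e^{i\theta h}. \tag{6}$$

If $g$ and $h$ are indistinguishable, then $Tw_\theta=0$ on $J$. By Lemma 1, the derivatives of $w_\theta$ inside $J$ stay bounded as $\theta\to\infty$. This is possible only if the oscillations of the two terms in (6) cancel.

The same idea gives an estimator. For $\beta\in\mathbb N$ and $M>0$, let $\mathcal G$ consist of all real functions with $\|g^{(j)}\|_\infty\le M$ for $j=0,\dots,\beta$, where the last derivative is a weak one. This class is compact under locally uniform convergence. Divide $J$ into $\lceil n^{1/4}\rceil$ bins of equal length. Let $\hat p(x)$ and $\hat\Phi(\theta,x)$ be the averages of $Y_j$ and $e^{i\theta Y_j}$ over the bin containing $x$, or zero if that bin is empty. Define

$$\Delta_n(h)=\|\hat p-Th\|_J+\sup_{|\theta|\le\log n}\big\|\hat\Phi(\theta,\cdot)\Phi_h(\theta,x_0)-\hat\Phi(\theta,x_0)\Phi_h(\theta,\cdot)\big\|_J. \tag{7}$$

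Our estimator $\hat g$ is the first member of a fixed dense sequence in $\mathcal G$ that satisfies $\Delta_n(\hat g)\le\inf_{\mathcal G}\Delta_n+1/n$. It depends on $f_\delta$, $J$, $\beta$ and $M$, but not on $Q$.

## 3. Asymptotics

As in [4], we admit both fixed and random designs.

**Condition D:** All $X_j$ lie in $J$. Either they are deterministic and split $J$ into intervals of length at most $C\log n/n$, or they are i.i.d. with a density bounded away from zero on $J$.

For $\tau>0$, let $\mathcal G_\tau=\{g\in\mathcal G:\max_Jg-\min_Jg\ge\tau\}$. Let $\mathcal Q$ be the set of centred laws with variance at most $C_\varepsilon$. Let $\mathcal Q_0$ consist of those $Q\in\mathcal Q$ with

$$|Q^{ft}(\theta)|\ge\exp(-C_Q(1+|\theta|)),\qquad\theta\in\mathbb R.$$

For suitable constants $C_\varepsilon,C_Q$, this covers $\varepsilon_j=0$ as well as Laplace, logistic and finite-variance Student errors.

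The first of two stability estimates recovers $g$ inside the design interval.

**Lemma 2.** *Assume Condition T with $\sigma=0$ and $s<\infty$. Let $\tau>0$, and let $I$ be a compact interval in the interior of $J$. There are constants $\Gamma,C,c$ with the following property. If $g,h\in\mathcal G_\tau$, $k\ge1$ and*

$$\|T(g-h)\|_J\le e^{-\Gamma k},\qquad\sup_{|\theta|\le k}\|Tw_\theta\|_J\le e^{-\Gamma k}, \tag{8}$$

*then $\|g-h\|_I\le Ce^{-ck}$.*

The second carries this information beyond the design.

**Lemma 3.** *Assume Condition T with $\sigma=0$, $s<\infty$ and $s\notin\mathbb Z$. Let $I$ and $[a,b]$ be compact intervals. If $u$ is real, $\|u^{(j)}\|_\infty\le1$ for $j\le\beta$, and $\|u\|_I+\|Tu\|_I\le e^{-k}$ for some $k\ge1$, then $\|u\|_{[a,b]}\le Ck^{-\beta}$, with $C$ independent of $u$ and $k$.*

Together they bound the risk in the supremum norm, and hence also the mean integrated squared error.

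**Theorem 2.** *Assume Conditions T and D, and let $a<b$.*

*(a) Unless $\delta_1$ has the form (4),*

$$\sup_{g\in\mathcal G,\,Q\in\mathcal Q}E\|\hat g-g\|_{[a,b]}^2\to0.$$

*(b) If $\sigma=0$, $s<\infty$ and $s\notin\mathbb Z$, then for every $\tau>0$,*

$$\sup_{g\in\mathcal G_\tau,\,Q\in\mathcal Q}E\|\hat g-g\|_{[a,b]}^2=O\big((\log n/\log\log n)^{-2\beta}\big).$$

*(c) Under the assumptions of (b),*

$$\sup_{g\in\mathcal G_\tau,\,Q\in\mathcal Q_0}E\|\hat g-g\|_{[a,b]}^2=O\big((\log n)^{-2\beta}\big).$$

*If $[a,b]$ lies in the interior of $J$, this last risk is $O(n^{-\gamma})$ for some $\gamma>0$.*

The estimator is the same in all three parts. The next theorem shows that no error law in the Thorin class permits faster extrapolation, even in the absence of regression errors.

**Theorem 3.** *Assume Conditions T and D, and let $[a,b]\not\subset J$. Let $Q$ be any fixed law, possibly degenerate, and let $\tau>0$ be sufficiently small. Then there is $c>0$ such that, for all large $n$ and every estimator $\tilde g$,*

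$$\sup_{g\in\mathcal G_\tau}E\int_a^b|\tilde g(x)-g(x)|^2dx\ge c(\log n)^{-2\beta}.$$

Thus, in the setting of Theorem 2(c) and for small $\tau$, the minimax rate of extrapolation is exactly $(\log n)^{-2\beta}$, and knowing $Q$ would not improve it. We do not know whether the iterated logarithm in Theorem 2(b) can be removed. For functions that are constant on $J$, we prove identification and consistency but no rate.

## 4. Examples

The table places some standard laws, up to scale, in Theorem 1. For their membership of the Thorin class, see [13].

| Berkson error | Representation | Case |
|---|---|---|
| Normal | $\sigma>0$ | (a) |
| Logistic | unit atoms of $U$ at $1,2,3,\dots$ | (a) |
| Student, Cauchy | $\log\psi(t)\asymp t$ as $t\to\infty$ | (a) |
| Symmetric stable, index $\alpha<2$ | $U(d\lambda)=c\lambda^{\alpha-1}d\lambda$ | (a) if $\alpha\ge1$, (b) if $\alpha<1$ |
| Linnik, $\psi(t)=1+\lvert t\rvert^\alpha$, $\alpha<2$ | $\pi U(\lambda)=\arg(1+\lambda^\alpha e^{i\pi\alpha/2})$ | (b) |
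| Symmetric gamma, $\psi(t)=(1+t^2)^s$ | atom of mass $s$ at $1$ | (b) if $s\notin\mathbb Z$, (c) otherwise |
| Laplace | unit atom at $1$ | (c) |

The rates of Theorem 2 apply to all the Linnik laws listed, for which $s=\alpha/2$, and to the symmetric gamma laws with non-integer shape.

The logistic variable $\sum_k\xi_k/k$ identifies $g$. The variable $\sum_k\xi_k/k^2$ does not, although it is also supersmooth, with $\log\psi(t)\asymp t^{1/2}$.

## 5. Proofs

We use the two-constants theorem in the following form. Let $F$ be holomorphic with $|F|\le1$ on an open strip containing a compact segment $I$ and a compact set $S$. Then $\|F\|_S\le\|F\|_I^\gamma$, where $\gamma>0$ depends only on the three sets.

**Proof of Lemma 1.** By (3) and dominated convergence, $\log\psi(t)=o(t)$ as $t\to\infty$. Condition T gives $\int_0^1U(\lambda)\lambda^{-1}d\lambda<\infty$. Since $\rho\le\psi$, we have $|\nu(\lambda)|\le\psi(\lambda)\min\{1,U(\lambda)\}$. Therefore

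$$\int_0^\infty|\nu(\lambda)|e^{-r\lambda}\lambda^{-1}d\lambda<\infty,$$

which proves the assertions on $A$ and $B$. Moreover, with $\log^-=\max\{-\log,0\}$,

$$\int_0^\infty\log^-|1-\lambda^2/\mu^2|\,d\lambda=C\mu,\qquad\log^-|1-\lambda^2/\mu^2|\le2\lambda^2/\mu^2\ \text{ for }\mu\ge2\lambda. \tag{9}$$

Hence $\rho>0$ almost everywhere.

With the principal logarithm, (2) extends $\psi$ holomorphically to $\operatorname{Re}t>0$, where $|\psi(t)|\le\psi(|t|)$. If $\lambda$ is not an atom of $U$, then

$$\psi(\lambda e^{i\vartheta})\to\rho(\lambda)e^{i\pi U(\lambda)}\qquad\text{as }\vartheta\uparrow\pi/2.$$

This follows from monotone convergence for the modulus and dominated convergence for the argument. For $0<\eta\le1$, let

$$K_\eta(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{it|x|-\eta t}\psi(t)\,dt.$$

This function is bounded. For $x\ne0$ the integrand decays exponentially throughout the first quadrant, so rotating the path gives

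$$K_\eta(x)=-\frac1\pi\int_0^\infty e^{-\lambda|x|}\rho(\lambda)\sin(\pi U(\lambda)-\eta\lambda)\,d\lambda.$$

The function $K(x)=-\int_0^\infty e^{-\lambda|x|}\nu(\lambda)\,d\lambda$ is integrable on $|x|\ge r$, and

$$\int_{|x|\ge r}|K_\eta-K|\le\eta\int_0^\infty\psi(\lambda)e^{-r\lambda}d\lambda=C\eta. \tag{10}$$

Thus $K_\eta$ is integrable, with Fourier transform $\psi(t)e^{-\eta|t|}$. If $q_\eta$ denotes the Cauchy density with scale $\eta$, we obtain

$$q_\eta*u=K_\eta*p. \tag{11}$$

In the interior of $I$ we have $A(x)+B(x)=\int_{\mathbb R\setminus I}K(x-y)p(y)\,dy$. So, on $[a_0+r,b_0-r]$,

$$|q_\eta*u-A-B|\le C\eta+C\|K_\eta\|_\infty\|p\|_I. \tag{12}$$

Letting $\eta\to0$ proves (a).

In (b), $A+B$ equals a constant $c_*$ on the strip $a_0<\operatorname{Re}z<b_0$. Hence $A$ and $c_*-B$ combine to a bounded entire function. As $A(x)\to0$ for $x\to-\infty$, Liouville's theorem gives $A=0$. By uniqueness of Laplace transforms,

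$$\nu(\lambda)\int_{b_0}^\infty e^{-\lambda y}p(y)\,dy=0\quad\text{for almost all }\lambda>0.$$

Since $U(\cdot)$ is right-continuous, $\nu\ne0$ almost everywhere on some interval. The second factor is analytic, so it vanishes identically, and $p=0$ on $(b_0,\infty)$. The left half-line is treated in the same way. Now (11) gives $u=0$.

For (c), the bound $\psi(t)\le\psi(1)(1+t^2)^s$ and (10) yield

$$\|K_\eta\|_\infty+\|K_\eta\|_1\le C\eta^{-2s-1}. \tag{13}$$

Also $\|q_\eta*u-u\|_\infty\le(2+\ell)\eta^{1/2}$. If $\|p\|_I>0$, take $\eta=\|p\|_I^{1/(2s+2)}$ in (12). Otherwise use (a). ■

**Proof of Theorem 1.** *(a)* Let $u$ be bounded with $Tu=0$ on $J$. Choose $\chi\ne0$ with $\chi^{ft}\in C_c^\infty(-1,1)$, and put $v=\chi\,Tu$. Then $v^{ft}(t)=\int u\cdot T(e^{it\cdot}\chi)$. The $L_1$-norm of a function is bounded by a multiple of the Sobolev $H^1$-norm of its Fourier transform. Furthermore, (2) gives $t(\log\psi)'(t)\le2\log\psi(t)$. Therefore, for $|t|\ge2$,

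$$|v^{ft}(t)|\le C\sup_{y\ge|t|-1}\big(f_\delta^{ft}(y)+|(f_\delta^{ft})'(y)|\big)\le C\psi(|t|-1)^{-1/2}.$$

In particular $v^{ft}$ is integrable. We apply Levinson's theorem [14]: if $v$ and $v^{ft}$ are integrable, $v$ vanishes on an interval, and $|v^{ft}(t)|\le Ce^{-\omega(|t|)}$ for an increasing $\omega$ with $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then $v=0$. The integral diverges here because (3) fails. The zeros of $\chi$ are isolated, so $Tu=0$ on $\mathbb R$. Since $f_\delta^{ft}$ has no zeros, the translates of $f_\delta$ span a dense subspace of $L_1$ by Wiener's theorem. Hence $u=0$.

*(b)* Let $\mathcal N$ be the space of bounded complex functions $u$ with $Tu=0$ on $J$. It is weak-\* closed in $L_\infty$. Suppose that $(g,Q)$ and $(h,Q')$ give the same conditional laws. Comparing the means and the characteristic functions, we find

$$g-h\in\mathcal N,\qquad w_\theta\in\mathcal N\ \text{ for all }\theta\text{ near }0. \tag{14}$$

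We show that (14) alone implies $g=h$. Since $\theta\mapsto Tw_\theta(x)$ is entire, $w_\theta\in\mathcal N$ for every real $\theta$.

Assume that $u=g-h\ne0$. By Lemma 1, $u$ has an analytic version in the interior of $J$, and this version is not constant. Fix a small $\theta>0$ with $\Phi_h(\theta,x_0)\ne0$ and $\theta\|h\|_\infty<\pi$. Then

$$w_\theta=e^{i\theta h}\big[\Phi_h(\theta,x_0)e^{i\theta u}-\Phi_g(\theta,x_0)\big].$$

Choose a compact interval $I$ in the interior of $J$ on which neither $u'$ nor the bracket vanishes. As $w_\theta$ is analytic there, so are $h$ and $g$, after a change on a null set.

Take $\theta_l\to\infty$ avoiding the zeros of $\Phi_h(\cdot,x_0)$, and divide $w_{\theta_l}$ by its coefficient of larger modulus. After passing to a subsequence and possibly exchanging $g$ and $h$, we obtain

$$v_l=e^{i\theta_lg}-b_le^{i\theta_lh}\in\mathcal N,\qquad|b_l|\le1.$$

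By Lemma 1(a) and Cauchy's estimates, $v_l'$ and $v_l''$ are bounded on $I$ uniformly in $l$. Dividing them by $\theta_l$ and $\theta_l^2$ gives

$$g'e^{i\theta_lg}-b_lh'e^{i\theta_lh}\to0,\qquad(g')^2e^{i\theta_lg}-b_l(h')^2e^{i\theta_lh}\to0$$

on $I$. Subtracting $h'$ times the first relation from the second shows that $g'u'=0$. Hence $g$ equals a constant $y_0$ on $I$. Then $h'=-u'\ne0$, and the first relation forces $b_l\to0$. A weak-\* limit point of $e^{-i\theta_ly_0}v_l$ therefore lies in $\mathcal N$ and equals $1$ on $I$. This contradicts Lemma 1(b).

For the second claim we use a theorem of Paley and Wiener [15, Theorem XII]. It states that a nonnegative $F\in L_2$ with $\int|\log F(t)|(1+t^2)^{-1}dt<\infty$ is the modulus of the Fourier transform of a function vanishing on a half-line. By (3) and a translation, there is $p$ vanishing on $J$ with $|p^{ft}(t)|=e^{-\sqrt{|t|}}/\psi(t)$. The function $u$ defined by $u^{ft}=\psi p^{ft}$ is smooth, bounded and nonzero, and $Tu=p$. Let $g$ be its real or imaginary part, chosen to be nonzero. Then $Tg=T(-g)=0$ on $J$, and $g^2=(-g)^2$. By Lemma 1(b), $g$ is constant on no subinterval of $J$.

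*(c)* Here $U$ is a sum of unit atoms at points $\lambda_k$, listed with multiplicity, and $\delta_1$ has the form (4). We may assume that $J\subset(-\infty,0)$. Let $V$ be the real span of the functions $y^le^{-\lambda y}$ on $(0,\infty)$ with integers $0\le l<U(\{\lambda\})$. By partial fractions, the density of each finite partial sum of (4) agrees on $(0,\infty)$ with a member of $V$. These densities converge to $f_\delta$ in $L_1$, being convolutions of one Laplace density with weakly convergent laws. So $f_\delta(\cdot-x)$ lies in the closure of $V$ in $L_1(0,\infty)$ for every $x\in J$.

It suffices to find $u:(0,\infty)\to\{-1,1\}$ orthogonal to $V$. Indeed, if $u$ is extended by zero, then $u(x+\delta_1)$ has a symmetric law for all $x\in J$, and $u$ cannot be distinguished from $-u$.

We first derive a compactness property familiar from Müntz theory; compare [16]. The Laplace transform $\tilde v$ of $v\in V$ is rational, vanishes at infinity, and is bounded by $\|v\|_1$ on the imaginary axis. Multiplication by finitely many of the factors $(\lambda_k+z)/(\lambda_k-z)$ removes its poles in the left half-plane. On the rays $\arg z=\pm3\pi/4$, the maximum principle thus gives

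$$|\tilde v(z)|\le\|v\|_1\prod_k(1+3|z|/\lambda_k)=\|v\|_1e^{o(|z|)}.$$

Laplace inversion along these rays shows that $|v|\le C\|v\|_1$ on each compact subset of the sector $|\arg y|<\pi/4$, with $C$ independent of $v$.

Let $\phi(y)=1/(1+(y-2)^2)$, and let $d$ be its distance from $V$ in $L_1(0,\infty)$. By the Hahn–Banach theorem there is a real $u$ orthogonal to $V$ with $|u|\le1$ and $\int u\phi=d$. Choose $v_l\in V$ with $\|\phi-v_l\|_1\to d$. By Montel's theorem, a subsequence converges in the sector to a holomorphic function $v$. Since

$$\int\big(|\phi-v_l|-u(\phi-v_l)\big)\to0,$$

Fatou's lemma gives $u(\phi-v)=|\phi-v|$ almost everywhere. The poles $2\pm i$ of $\phi$ lie in the sector, so $\phi-v$ does not vanish identically and has only isolated zeros. Hence $|u|=1$ almost everywhere, as required.

Finally, suppose that the sum is finite, so that $\dim V=s$. For $\mathbf t\in\prod_{l=1}^{s+1}(2l,2l+1)$, consider the functional $v\mapsto\sum_lv(t_l)$ on $V$. A continuous map from an open subset of $\mathbb R^{s+1}$ into $\mathbb R^s$ is not injective, so two distinct vectors $\mathbf t$ give the same functional. For a real nonzero $G\in C_c^\infty(0,1)$, put $g_{\mathbf t}=\sum_lG(\cdot-t_l)$. Then

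$$\Phi_{g_{\mathbf t}}(\theta,x)=1+\int_0^1(e^{i\theta G(y)}-1)\sum_lf_\delta(t_l+y-x)\,dy,$$

and for $x\in J$ this is the same for both vectors. ■

**Proof of Lemma 2.** Since $g$ and $h$ have Lipschitz constant $M$, we can enlarge $I$, independently of $g$ and $h$, so that both oscillate by at least $\tau/2$ on $I$. Let $\Omega\supset I$ be a bounded open rectangle whose closure lies in the vertical strip over the interior of $J$.

Fix $|\theta|\le k$, and let $v$ be the real or imaginary part of $w_\theta$. Then $|v|\le2$, $v$ has Lipschitz constant $2Mk$, and $\|Tv\|_J\le e^{-\Gamma k}$. Lemma 1(c), applied on $J$, provides a holomorphic function $W$ with

$$\|W\|_\Omega\le C,\qquad\|v-W\|_I\le Cke^{-\Gamma k/(4s+4)}. \tag{15}$$

We next show that $v$ has many well separated zeros. Write $v=\operatorname{Re}(a_1e^{i\theta g}-a_2e^{i\theta h})$. By symmetry we may suppose that $|a_1|\ge|a_2|$ and $a_1\ne0$, the case $a_1=a_2=0$ being trivial. Then $(-1)^lv\ge0$ wherever $\theta g+\arg a_1=l\pi$ with $l\in\mathbb Z$.

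Let $d=\lfloor\tau|\theta|/(4\pi)\rfloor$, and suppose that $d\ge1$. Between the points where $g$ attains its minimum and its maximum on $I$, the function $\theta g+\arg a_1$ passes through $2d$ consecutive multiples of $\pi$. The points of first passage, ordered as $y_1<\dots<y_{2d}$, are at least $\pi/(Mk)$ apart. Hence $v$ has zeros $z_l\in[y_{2l-1},y_{2l}]$, $l=1,\dots,d$, with $z_{l+1}-z_l\ge\pi/(Mk)$.

Let $\Pi$ be the polynomial of degree less than $d$ which interpolates $W$ at these zeros. With $C_1=M\operatorname{diam}(\Omega)/\pi$, Lagrange's formula gives

$$\|\Pi\|_\Omega\le\|v-W\|_I\sum_{l=1}^d\frac{(C_1k)^{d-1}}{(l-1)!\,(d-l)!}\le\|v-W\|_I\,e^{2C_1k}\le Ce^{-k},$$

by (15), once $\Gamma$ is large enough. The function $W-\Pi$ is bounded by a constant on $\Omega$ and has $d$ zeros in $I$. Map $\Omega$ conformally onto the unit disc and divide by the corresponding Blaschke factors. This gives $\|W-\Pi\|_I\le Cq^d$, where $q<1$ depends only on $I$ and $\Omega$. We conclude that, for some $c_1\in(0,1/2]$,

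$$\|w_\theta\|_I\le Ce^{-c_1|\theta|},\qquad|\theta|\le k. \tag{16}$$

If $d=0$, this bound is trivial.

Now fix $x\in I$. The function $\theta\mapsto w_\theta(x)$ is the Fourier transform of the signed measure $\mu$ obtained by subtracting the law of $h(x)+g(x_0+\delta_1)$ from that of $g(x)+h(x_0+\delta_1)$. This measure is supported on $[-2M,2M]$. Its convolution with $N(0,1/k)$ has the density

$$H(z)=\frac1{2\pi}\int e^{-i\theta z}w_\theta(x)e^{-\theta^2/(2k)}d\theta.$$

By (16), and since $e^{-\theta^2/(2k)}\le e^{-|\theta|/2}$ for $|\theta|\ge k$, the function $H$ is holomorphic and bounded on $|\operatorname{Im}z|<c_1/2$, uniformly in $k$. For real $|y|\ge2M+1$ we have $|H(y)|\le\sqrt k\,e^{-k(|y|-2M)^2/2}$. The two-constants theorem then gives $|H|\le Ce^{-ck}$ on $[-2M-1,2M+1]$ as well. Consequently,

$$|g(x)-h(x)-T(g-h)(x_0)|=\Big|\int yH(y)\,dy\Big|\le Ce^{-ck}.$$

The first inequality in (8) completes the proof. ■

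**Proof of Lemma 3.** After an affine change of variable and a rescaling of $u$, we may assume that $I=[-1,1]$. We may also assume that $k$ is large. Choose $R$ with $I\cup[a,b]\subset[-R+2,R-2]$. Put $p=Tu$ and $\tilde p(\lambda)=\int_1^\infty e^{-\lambda y}p(y)\,dy$, and let $A,B$ be as in (5). The constant $\Lambda\ge2$ will be fixed in terms of $R$ in Step 1.

*Step 1: a bound on $\tilde p$.* By Lemma 1(c), $|A+B|\le Ce^{-ck}$ on $[-1/2,1/2]$. The two-constants theorem gives $|(A+B)(it)|\le Ce^{-c_\Lambda k}$ for $|t|\le\Lambda$. Let $m=\lfloor c_\Lambda k/\log\Lambda\rfloor$, so that $m\asymp k$.

Since $A$ is bounded on the left half-plane and $B$ on the right half-plane, Cauchy's formula yields

$$A^{(m)}(-y)=\frac{m!}{2\pi}\int\frac{(A+B)(it)}{(y+it)^{m+1}}\,dt,\qquad y\ge1.$$

We pair this identity with $p$; a related pairing is used in [12]. Treating $|t|\le\Lambda$ and $|t|>\Lambda$ separately, we obtain

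$$\Big|\int_0^\infty\lambda^m\nu(\lambda)\tilde p(\lambda)^2d\lambda\Big|=\Big|\int_1^\infty p(y)A^{(m)}(-y)\,dy\Big|\le C\,m!\,\Lambda^{-m}.$$

As $s\notin\mathbb Z$, there is $\lambda_0\ge1$ beyond which $\nu$ has constant sign and $|\nu|\ge c\rho$. The integral over $(0,\lambda_0)$ is at most $C\lambda_0^m\le Cm!\Lambda^{-m}$ in modulus. Since $m!\le m^m$, it follows that

$$\int_m^\infty\rho(\lambda)\tilde p(\lambda)^2d\lambda\le C\Lambda^{-m}. \tag{17}$$

Let $F(z)=\tilde p(1+mz)$, so that $|F|\le1$ on $\operatorname{Re}z\ge0$. By (9) and $s<\infty$, we have $\int_1^2\log^-\rho(1+mz)\,dz\le C$. Hence $\rho(1+mz)\ge c$ on a subset of $[1,2]$ of measure at least $3/4$. By (17), the compact set

$$S=\{z\in[1,2]:|F(z)|\le\Lambda^{-m/3}\}$$

has measure at least $1/2$ for large $m$.

The potential $G(z)=\int_S\log|(z+t)/(z-t)|\,dt$ is continuous on $\operatorname{Re}z\ge0$, harmonic there off $S$, and zero on the imaginary axis. It is bounded by an absolute constant $C_0$. For $|z|\le1$ it is at least an absolute positive multiple of $\operatorname{Re}z$. The maximum principle gives $\log|F|\le-mG\log\Lambda/(3C_0)$. Thus, with an absolute constant $c_0>0$,

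$$|\tilde p(\lambda)|\le\Lambda^{-c_0(\operatorname{Re}\lambda-1)}\qquad\text{for }\operatorname{Re}\lambda\ge1,\ |\lambda-1|\le m. \tag{18}$$

We fix $\Lambda$ so that $c_0\log\Lambda\ge R+1$.

*Step 2: the low frequencies of $p$.* Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. For every $L$, the function $\Xi(\lambda)=\int e^{\lambda y}\chi(y)\,dy$ satisfies $|\Xi(\lambda)|\le C_L(1+|\lambda|)^{-L}e^{(R+1)|\operatorname{Re}\lambda|}$. By Fourier inversion,

$$\int_1^\infty e^{ity}\chi(y)p(y)\,dy=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1}\Xi(\lambda+it)\,\tilde p(\lambda)\,d\lambda.$$

Let $|t|\le m/2$. Replace the part $|\lambda-1|\le m$ of the path by the right semicircle $|\lambda-1|=m$. On this arc, (18) compensates the exponential growth of $\Xi$. On the whole new path, $|\lambda+it|\ge|\lambda-1|/2-1$. So the integral is $O(m^{-L})$ for every $L$. The same holds for the integral over $(-\infty,-1)$ by reflection, and the integral over $I$ is $O(e^{-k})$. Therefore

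$$\sup_{|t|\le m/2}|(\chi p)^{ft}(t)|=O(m^{-L})\quad\text{for every }L. \tag{19}$$

*Step 3: return to $u$.* Let $\kappa^{ft}$ be smooth, supported in $[-1/2,1/2]$ and equal to $1$ near zero, and put $\kappa_m(x)=m\kappa(mx)$. The kernel $\kappa$ decays rapidly, and all its moments of positive order vanish. Fix $L$ and put $\eta=m^{-2L}$. By (11),

$$\kappa_m*u=\kappa_m*K_\eta*(\chi p)+\kappa_m*K_\eta*((1-\chi)p)+O(m^{-L}).$$

The first term on the right is $O(m^{-L})$, by (19) and the polynomial growth of $\psi$.

For the second term, let $W=K*((1-\chi)p)$ on $(-R,R)$. This is a sum of two functions of the form (5) for the interval $[-R,R]$. So $W$ extends holomorphically to $|\operatorname{Re}z|<R-1/2$, where it is bounded by a constant. By (10), $K_\eta*((1-\chi)p)=W+O(\eta)$ on $[-R+1,R-1]$. By (13), this convolution is bounded on $\mathbb R$ by a power of $m$. Taylor expansion of $W$ and the rapid decay of $\kappa$ now give

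$$\kappa_m*u=W+O(m^{-L})\quad\text{on }[-R+2,R-2].$$

On $[-1/2,1/2]$ the left side is $O(m^{-L})$, because $\|u\|_I\le e^{-k}$. By the two-constants theorem, $\|W\|_{[a,b]}=O(m^{-\gamma L})$ with $\gamma\in(0,1]$ independent of $L$. Taking $L\ge\beta/\gamma$ gives $\|\kappa_m*u\|_{[a,b]}=O(m^{-\beta})$. Finally, $\|u-\kappa_m*u\|_\infty\le Cm^{-\beta}$ by Taylor expansion. ■

**Proof of Theorem 2.** For large $n$, every bin contains at least $n^{2/3}$ design points. In the random design this holds outside an event of probability $O(n^{-1})$, by the binomial tail bound. We condition on such a design.

For one bin, let $Z(\theta)$ be the centred average of the $e^{i\theta Y_j}$. Then $E(|Z(\theta)|^2+|Z'(\theta)|^2)\le Cn^{-2/3}$. Sobolev's inequality gives

$$E\sup_{|\theta|\le\log n}|Z(\theta)|^2\le Cn^{-2/3}\log n.$$

The centred average of the $Y_j$ has variance $O(n^{-2/3})$. Since $g$ is Lipschitz, the biases of $\hat p$ and $\hat\Phi$ are $O(n^{-1/4}\log n)$. Now sum over the bins and apply Markov's inequality. With probability $1-O(n^{-1/7})$, uniformly over $\mathcal G\times\mathcal Q$, both $|\hat p-Tg|$ and $|\hat\Phi-Q^{ft}\Phi_g|$ are at most $n^{-1/8}$ for all $x\in J$ and $|\theta|\le\log n$.

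The complementary event contributes $O(n^{-1/7})$ to the risk, as $|\hat g-g|\le2M$. On the event itself, $\Delta_n(g)\le3n^{-1/8}$. With $h=\hat g$ in (6), we therefore have

$$\|T(g-h)\|_J+\sup_{|\theta|\le\log n}|Q^{ft}(\theta)|\,\|Tw_\theta\|_J\le7n^{-1/8}. \tag{20}$$

Note that $|Q^{ft}(\theta)|\ge1/2$ for $|\theta|\le\theta_0=C_\varepsilon^{-1/2}$ and all $Q\in\mathcal Q$.

*(a)* Consider any sequence of triples $(g,h,Q)\in\mathcal G^2\times\mathcal Q$ satisfying (20) with $n\to\infty$. Every locally uniform limit point of $(g,h)$ satisfies (14). By the proof of Theorem 1(a) or (b), its two components coincide. Since $\mathcal G$ is compact, (20) forces $\|g-h\|_{[a,b]}\to0$ uniformly. This proves (a). Applied to $J$, it also shows that for large $n$, (20) and $g\in\mathcal G_\tau$ imply $h\in\mathcal G_{\tau/2}$.

For the remaining parts, fix a compact interval $I$ in the interior of $J$, and take $\Gamma$ from Lemma 2 with $\tau/2$ in place of $\tau$. If (8) holds with $k$ large, then Lemma 2, followed by Lemma 3 for $(g-h)/(2M)$, gives

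$$\|g-h\|_I\le Ce^{-ck},\qquad\|g-h\|_{[a,b]}\le Ck^{-\beta}. \tag{21}$$

It remains to choose $k$.

*(b)* For $x\in J$, the function $F(\theta)=Tw_\theta(x)$ is the Fourier transform of a signed measure on $[-2M,2M]$ with total variation at most $2$. It differs from its Taylor polynomial of degree $d-1$ by at most $2(2M|\theta|)^d/d!$. For $k\ge\theta_0$, Chebyshev's polynomial inequality bounds that polynomial on $[-k,k]$ by $(2k/\theta_0)^d$ times its maximum modulus on $[-\theta_0,\theta_0]$. Hence, by (20),

$$\|F\|_{[-k,k]}\le14\,n^{-1/8}(2k/\theta_0)^d+4(4eMk/d)^d.$$

Take $d=\lceil C_2k\rceil$ with $C_2$ large, and then $k=c_2\log n/\log\log n$ with $c_2$ small. For large $n$, both terms are at most $e^{-\Gamma k}/2$. So (8) holds, and (21) proves (b).

*(c)* For $Q\in\mathcal Q_0$, (20) directly gives (8) with $k=c_3\log n$ and $c_3$ small. The second bound in (21) yields the logarithmic rate. If $[a,b]$ lies in the interior of $J$, take $I=[a,b]$ and use the first bound. ■

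**Proof of Theorem 3.** We construct two oscillating functions whose values have almost the same law at every design point. Choose a compact subinterval of $[a,b]$ disjoint from $J$. After an affine change of variable, which only alters constants, we may take it to be $[-4,4]$.

Let $\mathcal R=\{z:|\operatorname{Re}z|\le3,\ 0\le\operatorname{Im}z\le1/2\}$. For $x\in J$ and $z\in\mathcal R$ we have $\operatorname{Re}\,(z-x)^2\ge3/4$. As $f_\delta$ is a normal scale mixture, the functions $f_\delta(\cdot-x)$, $x\in J$, are holomorphic and uniformly bounded near $\mathcal R$.

For large $\omega$, define

$$\zeta(z)=\frac14\sqrt{\frac\omega\pi}\int_{-1}^1e^{-\omega(z-t)^2}dt,\qquad Z_0(z)=e^{2i\omega z},\qquad Z_1(z)=\frac{e^{2i\omega z}+\zeta(z)e^{i\omega z}}{1+\zeta(z)e^{i\omega z}}.$$

The quotient $Z_1$ is modelled on the classical Hermite–Biehler construction of inner functions. On $\mathcal R$,

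$$|\zeta(z)e^{i\omega z}|\le\tfrac14\exp\big(-\omega\operatorname{Im}z/2-\omega(|\operatorname{Re}z|-1)_+^2\big).$$

Thus $Z_1$ is holomorphic on $\mathcal R$, and

$$|Z_1-Z_0|\le e^{-\omega/4}\quad\text{on the top and the vertical sides of }\mathcal R. \tag{22}$$

For real $y$ we have $Z_1(y)=e^{2i\omega y-2i\alpha(y)}$, where $\alpha(y)=\arg(1+\zeta(y)e^{i\omega y})$.

Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $[-2,2]$ and vanish outside $(-3,3)$. Let $\chi_2$ equal $1$ on $[-3,3]$ and vanish outside $(-4,4)$. Put

$$\Theta_0(y)=2\omega y,\qquad\Theta_1(y)=2\omega y-2\chi_1(y)\alpha(y).$$

Since $|\alpha'|\le\omega/3+C\sqrt\omega$, we have $\Theta_l'\ge\omega$ for large $\omega$. Also $\Theta_l^{(j)}=O(\omega^j)$ for $j\ge1$. Fix a non-constant $g_*\in\mathcal G$ supported in $J$, and let $\tau$ be at most its oscillation. For small $c$, the functions

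$$g_l=g_*+c\,\omega^{-\beta}\chi_2\cos\Theta_l,\qquad l=0,1,$$

belong to $\mathcal G_\tau$ and coincide outside $[-3,3]$.

On $[-1/2,1/2]$, $\zeta\to1/4$ uniformly as $\omega\to\infty$. There, $\cos\Theta_1(y)-\cos\Theta_0(y)$ differs by $o(1)$ from a fixed continuous periodic function of $\omega y$, which is nonzero at $\pi/2$. Hence

$$\int_a^b|g_1-g_0|^2\ge c\,\omega^{-2\beta}. \tag{23}$$

Fix $x\in J$. Let $\mu_l$ be the image of the measure $f_\delta(y-x)\,dy$ on $[-3,3]$ under $\Theta_l$ modulo $2\pi$. The two measures have equal mass, and their Fourier coefficients are

$$c_{l,j}=\int_{-3}^3e^{ij\Theta_l(y)}f_\delta(y-x)\,dy.$$

Integration by parts gives $|c_{l,j}|\le C/j$ for $j\ge1$. Now let $1\le j\le e^{\omega/8}$. Replacing $e^{ij\Theta_1}$ by $Z_1^j$ changes $c_{1,j}$ by at most $Cje^{-\omega}$. We then move the path of integration to the other three sides of $\mathcal R$. By (22) and $|Z_0|\le1$, this gives $|c_{1,j}-c_{0,j}|\le Cje^{-\omega/4}$. Splitting the sum at $e^{\omega/8}$, we obtain

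$$\sum_{j\in\mathbb Z}|c_{1,j}-c_{0,j}|^2\le Ce^{-\omega/8}.$$

By Parseval's identity and the Cauchy–Schwarz inequality, $\mu_1-\mu_0$ has total variation at most $Ce^{-\omega/16}$. The same bound holds for the distance between the laws of $g_0(x+\delta_1)$ and $g_1(x+\delta_1)$, uniformly in $x\in J$. Convolution with $Q$ cannot increase this distance.

Take $\omega=32\log n$. Under either type of design, the total variation distance between the two laws of the whole sample is then $O(1/n)$. Le Cam's two-point inequality and (23) yield

$$\max_{l=0,1}E_{g_l}\int_a^b|\tilde g-g_l|^2\ge\frac{1-O(1/n)}4\int_a^b|g_1-g_0|^2\ge c(\log n)^{-2\beta}.\qquad■$$
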